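\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,bm,booktabs}
\usepackage{algorithm}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\renewcommand{\vec}[1]{\bm{#1}}
\newcommand{\trans}{^\intercal}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\Rb}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,\,#2\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}

\title{A short proof that graph neural networks\\ simulate interior-point methods}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Message-passing graph neural networks (MPNNs) are a common surrogate for convex
optimization solvers. A theorem of Qian and Morris supports this use: with $\cO(1)$
distinct layers and $\cO(m+n)$ message-passing steps, an MPNN reproduces an
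interior-point iteration for any convex quadratic program with $n$ variables and $m$
linear constraints. Their proof translates the conjugate gradient method into layers and
relies on its termination theorem. We give a short, self-contained proof. It solves the
Newton system by a rescaled form of Craig's iteration, which has no step-size
coefficients and whose termination follows from one identity. The resulting network has
seven layers, takes $4(m+n)+3$ steps, and is exact on every instance, including those on
which conjugate gradients break down.
\end{abstract}

\section{Introduction}

\emph{Message-passing graph neural networks} (MPNNs) can process an optimization problem
through the graph that links its variables to its constraints. One way to explain their
success is to show that they can execute a classical solver. For \emph{linearly
constrained quadratic programs} (LCQPs), this is the content of Theorem~1 of
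\citet{qm25}, which says that an MPNN can reproduce each iteration of an
\emph{interior-point method} (IPM).

The difficulty is to solve the Newton system exactly in a linear number of steps.
\citet{qm25} use the conjugate gradient (CG) method, construct twelve layers one at a
time, and take the finite termination of CG from the literature. That result, however,
assumes a positive definite matrix, while the Newton matrix is indefinite. CG can divide
by zero on it even with one variable and one constraint; see
Appendix~\ref{app:cg}.

\paragraph{Present work}
The theorem prescribes the result of an iteration, so we are free to choose the linear
solver with the easiest analysis. Write $\vec u^\dagger \coloneqq \vec u/\norm{\vec u}^2$.
To solve a symmetric invertible system $\vec P\vec z=\vec d$, we start from
$\vec p=\vec z=\vec 0$ and alternate
\begin{equation}\label{eq:two}
\vec p\leftarrow \vec p+\vec P(\vec d-\vec P\vec z)^\dagger,
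\qquad
\vec z\leftarrow \vec z+\vec p^\dagger
\end{equation}
until the residual vanishes. This choice gives three things.
\begin{enumerate}
\item The proof is elementary and uses no outside theorem. Termination of
\eqref{eq:two} takes a few lines, with no conjugacy relations, Krylov subspaces, or
coefficient formulas.
\item The network is smaller. Its loop performs one pattern twice: collect a squared
norm, then add a rescaled matrix-vector product.
\item The simulation is exact on all inputs. Definiteness is not needed, the case of
early termination is covered, and the step length involves no tolerance.
\end{enumerate}

\subsection{Related work}

We draw on two lines of research.

\paragraph{MPNNs for convex optimization}
The closest work is \citet{qm25}, to whom the theorem and its setting are due. They build
on \citet{qcm24}, who simulated IPMs for linear programs. \citet{xiong24} carried that
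argument over to quadratic programs encoded as hypergraphs. All three proofs go through
CG line by line, and we know of no later proof of the theorem. We keep their basic
observation that edges compute matrix-vector products and a global node computes inner
products; see also \citet{moore23}. The results of \citet{chen24} concern approximating
optimal solutions rather than executing a solver.

\paragraph{Finite iterations for linear systems}
The solver \eqref{eq:two} is not new. It is the method of \citet{craig55}, with each
search direction divided by the squared norm of its residual. This normalization is
familiar from CG, whose directions \citet{hs52} already expressed through sums of
residuals divided by their squared norms. Proving termination by an induction on
orthogonality is also classical. Our contribution is to use this form of the method to
shorten the whole simulation argument.

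\subsection{Background}

This section fixes the setting, which is that of \citet{qm25}.

\paragraph{Notation}
Norms and inner products are Euclidean. Products, quotients, and inequalities of vectors
are taken entrywise, $\vec 1$ is the all-ones vector, and $\delta_{ij}$ is the Kronecker
delta. Arithmetic is exact.

\paragraph{MPNNs}
Each node of a graph has a type and holds a vector, its \emph{embedding}. In a
\emph{layer}, each node receives from each neighbor a \emph{message}, which is a function
of the neighbor's embedding and the edge weight. The node \emph{aggregates} the multiset
of messages from each node type, and then \emph{updates} its embedding as a function of
the old embedding and the aggregates. The choice of these functions depends only on the
layer and the node types. A \emph{message-passing step} is one application of a layer,
and layers may be reused. The node types may be updated simultaneously or one after
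another. Both schedules occur in \citet{qm25}, and our results hold for both.

\paragraph{Convex optimization problems}
An LCQP instance $I=(\vec Q,\vec A,\vec b,\vec c)$ is the problem
\[
\min\ \tfrac12\vec x\trans\vec Q\vec x+\vec c\trans\vec x
\quad\text{subject to}\quad \vec A\vec x=\vec b,\ \vec x\ge\vec 0,
\]
where $\vec Q\in\Rb^{n\times n}$ is symmetric positive semidefinite and
$\vec A\in\Rb^{m\times n}$ has rank $m$.

\paragraph{The interior-point iteration}
A \emph{state} of the IPM consists of vectors $\vec x,\vec s>\vec 0$ in $\Rb^n$ and
$\vec\lambda\in\Rb^m$, and of scalars $\mu>0$ and $\sigma\in(0,1)$. Set
\begin{equation}\label{eq:newton}
\vec P\coloneqq
\begin{bmatrix}\vec Q+\operatorname{diag}(\vec s/\vec x)&-\vec A\trans\\
-\vec A&\vec 0\end{bmatrix},
\qquad
\vec d\coloneqq
\begin{bmatrix}\sigma\mu\vec 1/\vec x-\vec Q\vec x-\vec c+\vec A\trans\vec\lambda\\
\vec A\vec x-\vec b\end{bmatrix}.
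\end{equation}
An \emph{iteration} \citep[Algorithm~7]{qm25} determines the Newton direction from
\begin{equation}\label{eq:dir}
\vec P\begin{bmatrix}\Delta\vec x\\ \Delta\vec\lambda\end{bmatrix}=\vec d,
\qquad
\Delta\vec s=\frac{\sigma\mu\vec 1-\vec s\,\Delta\vec x}{\vec x}-\vec s,
\end{equation}
and finds the largest $\alpha\le1$ with $\vec x+\alpha\Delta\vec x\ge\vec 0$ and
$\vec s+\alpha\Delta\vec s\ge\vec 0$. It then adds
$0.99\,\alpha\,(\Delta\vec x,\Delta\vec\lambda,\Delta\vec s)$ to
$(\vec x,\vec\lambda,\vec s)$ and replaces $\mu$ by $\sigma\mu$. We will see that
$\vec P$ is invertible, so the new state does not depend on how \eqref{eq:dir} is solved.

\section{A seven-layer MPNN for the interior-point iteration}

We recall the graph encoding, give the network, and state what it computes. The proofs
are in Appendix~\ref{app:proofs}.

\paragraph{Encoding instances as graphs}
The graph $G(I)$ has $n$ variable nodes, $m$ constraint nodes, and one global node
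adjacent to all others. A nonzero entry $A_{cv}$ is the weight of an edge between
constraint $c$ and variable $v$. A nonzero entry $Q_{vu}$ is the weight of an edge
between variables $v$ and $u$, which is a loop if $u=v$. The graph \emph{carries} a state
if variable $v$ holds $(x_v,s_v)$, constraint $c$ holds $\lambda_c$, and the global node
holds $(\mu,\sigma)$. The variable and constraint nodes also hold their entries of
$\vec c$ and $\vec b$, respectively.

\paragraph{Simulating the IPM}
The network is Algorithm~\ref{alg}, in which each numbered line is one layer. It uses
three vectors $\vec r,\vec p,\vec z\in\Rb^{n+m}$, stored with one coordinate on each
variable or constraint node. The global node stores the scalars $\rho,\pi,\alpha$, and
each variable node stores a copy of a scalar $\tau$. We abbreviate
\[
y_v\coloneqq(\tau-s_vz_v)/x_v-s_v,
\]
which is a function of the embedding of the variable node $v$.

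\begin{algorithm}[ht]
\caption{The network. Assignments within a line are simultaneous.}\label{alg}
\centering
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{cll}
Layer & Assignment & Nodes updated\\
\midrule
1 & $\vec r\leftarrow\vec d$,\ \ $\vec p\leftarrow\vec 0$,\ \
    $\vec z\leftarrow\vec 0$,\ \ $\tau\leftarrow\sigma\mu$ & variable, constraint\\
  & \textbf{repeat} layers 2--5 exactly $m+n$ times: & \\
2 & \quad $\rho\leftarrow\norm{\vec r}^2$ & global\\
3 & \quad \textbf{if} $\rho>0$:\ \ $\vec p\leftarrow\vec p+\vec P\vec r/\rho$
  & variable, constraint\\
4 & \quad $\pi\leftarrow\norm{\vec p}^2$ & global\\
5 & \quad \textbf{if} $\rho>0$:\ \ $\vec r\leftarrow\vec r-\vec P\vec p/\pi$,\ \
    $\vec z\leftarrow\vec z+\vec p/\pi$ & variable, constraint\\
6 & $\alpha\leftarrow1/\max_v\max\{1,\,-z_v/x_v,\,-y_v/s_v\}$,\ \
    $\mu\leftarrow\sigma\mu$ & global\\
7 & $(\vec x,\vec\lambda)\leftarrow(\vec x,\vec\lambda)+0.99\,\alpha\vec z$,\ \
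    $\vec s\leftarrow\vec s+0.99\,\alpha\vec y$ & variable, constraint\\
\end{tabular}
\end{algorithm}

The following is Theorem~1 of \citet{qm25}, with explicit constants.

\begin{theorem}\label{thm:main}
There is an MPNN with seven distinct layers and embeddings of constant dimension, all
independent of the instance and its size, with the following property. For every LCQP
instance $I$ and every state, it maps $G(I)$ carrying that state to $G(I)$ carrying the
next state of the IPM, in $4(m+n)+3$ message-passing steps.
\end{theorem}

\paragraph{Continuity}
The layers use arithmetic, maxima, and the test $\rho>0$. In particular, rational inputs
give rational embeddings. The original theorem does not mention continuity. Its proof
takes the layer functions to be continuous, although it divides by quantities that can
vanish. The next result, which is not needed for Theorem~\ref{thm:main}, shows that an
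exact simulation must contain a discontinuity such as our test.

\begin{proposition}\label{prop:cont}
Suppose that the sequence of layers of an MPNN depends only on $m$ and $n$, and that each
of its message, aggregation, and update functions is continuous on the set of arguments
it receives on valid instances and states. Then the MPNN fails to reproduce the iteration
for some instance and state with $m=n=5$.
\end{proposition}

If one accepts a tolerance $\epsilon>0$, as the original proof does in its line search,
our layers can be made continuous everywhere. Replace each denominator
$t\in\{x_v,s_v,\rho,\pi\}$ by $\max\{t,\epsilon\}$, and, instead of testing $\rho>0$,
multiply the increments in layers 3 and 5 by $\min\{1,\rho/\epsilon\}$. This changes no
run in which all nonzero values of these four quantities are at least $\epsilon$.

\subsection{Complexity analysis}
Each node stores at most seven numbers, and each step costs $\cO(1)$ operations per node
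and edge. An iteration therefore takes $\cO((m+n)E)$ operations, where $E$ is the number
of edges of $G(I)$. The loop has four steps, compared with seven in \citet{qm25}, and
both loops run $m+n$ times. As there, the bounds count exact arithmetic operations and
say nothing about rounding errors.

\section{Conclusion}

An MPNN can carry out an interior-point iteration by alternating two normalized updates
and then taking one maximum. Written this way, the linear solver needs only that the
Newton matrix is symmetric and invertible. This yields a complete proof of the simulation
theorem that fits on about a page.

\appendix
\section{Appendix}

\subsection{Conjugate gradients on the Newton system}\label{app:cg}

For $m\ge1$, the matrix $\vec P$ has a zero diagonal block, so it is not positive
definite. For an actual breakdown, take $m=n=1$, $Q=0$, $A=1$, $b=2$, and $c=1/2$, with
the state $x=s=\mu=1$, $\lambda=0$, and $\sigma=1/2$. Then
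\[
\vec P=\begin{bmatrix}1&-1\\-1&0\end{bmatrix},
\qquad
\vec d=\begin{bmatrix}0\\-1\end{bmatrix},
\]
and the first CG step \citep[Algorithm~6]{qm25} divides by
$\vec d\trans\vec P\vec d=0$. The iteration \eqref{eq:two} produces $\vec z=(1,0)$ and
then the solution $\vec z=(1,1)$.

\subsection{Proofs}\label{app:proofs}

\subsubsection{MPNNs simulate the IPM}

We first show that \eqref{eq:two} terminates, and then deduce Theorem~\ref{thm:main}.

\begin{lemma}\label{lem}
Let $\vec P\in\Rb^{N\times N}$ be symmetric and invertible, and let $\vec d\in\Rb^N$.
Put $\vec r_0=\vec d$ and $\vec p_{-1}=\vec z_0=\vec 0$. As long as
$\vec r_k\ne\vec 0$, put
\[
\vec p_k=\vec p_{k-1}+\vec P\vec r_k^\dagger,\qquad
\vec r_{k+1}=\vec r_k-\vec P\vec p_k^\dagger,\qquad
\vec z_{k+1}=\vec z_k+\vec p_k^\dagger,
\]
where $\vec u^\dagger=\vec u/\norm{\vec u}^2$. Then each such $\vec p_k$ is nonzero, and
for some $k\le N$ we have $\vec r_k=\vec 0$ and $\vec P\vec z_k=\vec d$.
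\end{lemma}

\begin{proof}
We show by induction that the $\vec r_i$ are pairwise orthogonal, and that so are the
$\vec p_j$. Suppose that $\vec r_0,\dots,\vec r_k$ are nonzero and pairwise orthogonal,
and likewise $\vec p_0,\dots,\vec p_{k-1}$. Then
$\vec p_k=\vec P(\vec r_0^\dagger+\dots+\vec r_k^\dagger)\ne\vec 0$, because $\vec P$ is
invertible. Because $\vec P$ is symmetric, for $0\le i,j\le k$ we have
\begin{equation}\label{eq:key}
\ip{\vec p_i-\vec p_{i-1}}{\vec p_j^\dagger}
=\ip{\vec P\vec r_i^\dagger}{\vec p_j^\dagger}
=\ip{\vec r_i^\dagger}{\vec r_j-\vec r_{j+1}}.
\end{equation}
Note that $\ip{\vec u}{\vec u^\dagger}=1$. For $j<i=k$, identity \eqref{eq:key} reads
\[
\ip{\vec p_k}{\vec p_j^\dagger}-\delta_{k-1,j}=-\delta_{k,j+1},
\]
so $\vec p_k$ is orthogonal to $\vec p_0,\dots,\vec p_{k-1}$. For $i\le j=k$, it
therefore reads
\[
\delta_{ik}=\delta_{ik}-\ip{\vec r_i^\dagger}{\vec r_{k+1}},
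\]
so $\vec r_{k+1}$ is orthogonal to $\vec r_0,\dots,\vec r_k$. This completes the
induction. At most $N$ nonzero vectors in $\Rb^N$ are pairwise orthogonal, so
$\vec r_k=\vec 0$ for some $k\le N$. Finally, the recurrences preserve
$\vec r_k+\vec P\vec z_k=\vec d$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Each line of Algorithm~\ref{alg} is a layer.}
Suppose that $\vec u\in\Rb^n$ is stored on the variable nodes and $\vec w\in\Rb^m$ on the
constraint nodes. Let each of these nodes send its entry times the edge weight, and
aggregate by summation. Then variable $v$ receives $(\vec Q\vec u)_v$ and
$(\vec A\trans\vec w)_v$, and constraint $c$ receives $(\vec A\vec u)_c$. In the same
step, the global node can send its scalars. By \eqref{eq:newton}, each value assigned in
lines 1, 3, and 5 is a fixed function of these data and the node's own embedding, where
$(\vec u,\vec w)$ is $(\vec x,\vec\lambda)$, $\vec r$, and $\vec p$, respectively.
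Line~7 needs only the message $\alpha$. In lines 2, 4, and 6, the global node aggregates
by a sum or a maximum, and each term is a function of one neighbor's embedding. All other
entries are kept. No message uses an entry that the same line overwrites, so the order in
which the node types are updated does not matter. The number of steps is $1+4(m+n)+2$.

\emph{The loop finds the Newton direction.}
The matrix $\vec P$ is symmetric. If $(\vec u,\vec w)$ lies in its kernel, then
$\vec A\vec u=\vec 0$ and
\[
\vec u\trans\bigl(\vec Q+\operatorname{diag}(\vec s/\vec x)\bigr)\vec u
=\vec u\trans\vec A\trans\vec w=0.
\]
The matrix in parentheses is positive definite, so $\vec u=\vec 0$. Hence
$\vec A\trans\vec w=\vec 0$, and $\vec w=\vec 0$ since $\vec A$ has rank $m$. Thus
$\vec P$ is invertible, and Lemma~\ref{lem} applies with $N=m+n$. While
$\vec r\ne\vec 0$, each pass through the loop performs one step of the lemma, with
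$\pi>0$. Once $\vec r=\vec 0$, the vectors no longer change. After the loop, therefore,
$\vec z=(\Delta\vec x,\Delta\vec\lambda)$, and $\vec y=\Delta\vec s$ by \eqref{eq:dir}.

\emph{The last two lines take the step.}
Since $\vec x,\vec s>\vec 0$, a number $a>0$ satisfies $a\le1$,
$\vec x+a\Delta\vec x\ge\vec 0$, and $\vec s+a\Delta\vec s\ge\vec 0$ if and only if
\[
1/a\ge\max\{1,\,-\Delta x_v/x_v,\,-\Delta s_v/s_v\}\quad\text{for every variable }v.
\]
This is the usual ratio test. So line~6 computes the step length of the IPM, and lines 6
and 7 together write the next state.
\end{proof}

\subsubsection{Exact simulation needs a discontinuity}

The argument perturbs the standard example of two regular graphs that MPNNs cannot tell
apart; see \citet{morris19} and \citet{xu19} for this limitation.

\begin{proof}[Proof of Proposition~\ref{prop:cont}]
Take $m=n=5$, $\vec Q=\vec 0$, and $\vec c=\vec 0$, with the state
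$\vec x=\vec s=\vec 1$, $\vec\lambda=\vec 0$, $\mu=1$, and $\sigma=1/2$. Let $\vec C$ and
$\vec D$ be the permutation matrices of $(1\,2\,3\,4\,5)$ and $(1\,2)(3\,4\,5)$, and let
$\vec u=(\frac12,-\frac12,0,0,0)$. For rational $t>0$, consider the instances
\[
I\colon\ \vec A=\mathrm{Id}+\vec C,\ \ \vec b=2\cdot\vec 1,
\qquad\qquad
I_t\colon\ \vec A=(1+t)\,\mathrm{Id}+\vec D,\ \ \vec b=(2+t)\vec 1+t\vec u.
\]
Both matrices are invertible, since the eigenvalues of $\vec C$ are fifth roots of unity
and those of $\vec D$ have modulus one. The unique feasible points are $\vec 1$ and
$\vec 1+\vec u$, respectively. By \eqref{eq:dir}, we have $\Delta\vec x=\vec 0$ for $I$.
For $I_t$, we have $\Delta\vec x=\vec u$ and $\Delta\vec s=-\frac12\vec 1-\vec u$, so
$\alpha=1$. The next primal point is thus $\vec 1$ for $I$, and $\vec 1+0.99\,\vec u$ for
every $I_t$.

In all these graphs, each variable is adjacent to two constraints and each constraint to
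two variables. In $G(I)$, nodes of the same type start with the same embedding, and the
edges between variables and constraints all have weight one. Hence nodes of the same type
have the same embedding after every step. As $t\to0$, the edge weights and initial
embeddings in $G(I_t)$ tend to those in $G(I)$. By continuity and induction on the
updates, the embedding of each node of $G(I_t)$ tends, at every step, to the common
embedding of its type in $G(I)$. An exact MPNN would therefore give
$\vec 1+0.99\,\vec u=\vec 1$, which is false.
\end{proof}

\end{document}
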